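\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Algorithmic Pattern}{Algorithmic Pattern}{List of Algorithmic Patterns}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tree}{\mathscr{D}}

\title{Multidimensional Exact Penalty Parameters of Logarithmic Size for Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
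We determine how much is gained in nonconvex optimization by giving each constraint its own penalty parameter. For a
problem with $m$ constraints, a common parameter may have to carry total weight of order $m$ before the $\ell_1$
penalty function becomes exact. We prove that, for weakly convex data and a random linear perturbation of the objective,
a vectorial parameter of expected total weight $O(\ln m)$ is globally exact whenever the $\ell_{\infty}$ penalty
function is. In fixed dimension this weight can be placed on $O(\ln m)$ constraints, and an adaptive method solves
the problem after an expected $O(\ln^2 m)$ penalty updates. The order $\ln m$ is optimal. For a matrix inequality of
order $\ell$ we obtain the bound $O(\ln^2 \ell)$. For pointwise constraints, such as state constraints in optimal
control, exactness of an $L^q$ norm penalty with $q < \infty$ yields an exact weight function for almost every
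perturbation. For $q = \infty$ this is false even if measures are allowed as weights, and the total weight needed for
accuracy $\varepsilon$ has the sharp order $\ln(1 / \varepsilon)$. The penalty parameter is constructed as a maximal
function of the Lagrange multipliers of auxiliary convex problems.
\end{abstract}

\section{Introduction}

An exact penalty function turns a constrained optimization problem into an unconstrained one with the same solutions.
The idea goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, and conditions under which every sufficiently
large penalty parameter is exact are classical \cite{HanMangasarian}. It matters just as much how large the parameter
must be, since its norm multiplies the Lipschitz constant and the curvature of the constraints in every penalized
subproblem.

A natural way to keep the penalty small is to weight the constraints individually, as was done by Lipp and Boyd
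\cite{LippBoyd} and by Burachik, Kaya, and Price \cite{BurachikKayaPrice}. Dolgopolik \cite{Dolgopolik} developed a
general theory of the resulting penalty functions $f + \langle \tau, \varphi \rangle$, in which the violation $\varphi$
takes values in a cone and the parameter $\tau$ lies in the dual cone. The main tool of this theory is a comparison
principle that derives the exactness of $f + \langle \tau, \varphi \rangle$ from the exactness of
$f + c \| \varphi \|$. The point of the former function is that it is a sum or an integral over the constraints, so
that, for instance, a penalized optimal control problem retains its standard form.

This comparison principle, however, shows no gain from a vectorial parameter. For $m$ inequality constraints it replaces
$c \max_i \varphi^i$ by $c \sum_i \varphi^i$, that is, by a common parameter of total weight $c m$. For pointwise
constraints measured in the uniform norm or in $L^q$, $q > 1$, it does not apply at all
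(Remark~\ref{rmrk:NoComparison}). The later analysis of primal-dual penalty methods in \cite{DolgopolikUniversal} deals
with convergence rather than with the size of an exact parameter.

For convex problems the gain is explained by Lagrange duality. Every vector exceeding a Lagrange multiplier is exact
\cite{Bertsekas}, by Helly's theorem the number of relevant constraints is bounded in terms of the dimension
\cite{Levin}, and state constraints admit an exact integral penalty when their multipliers are regular enough
\cite{DolgopolikControl}. Without convexity the multipliers at a solution give only a lower bound. Constraints that are
inactive at the solution must also be penalized, because they cut off other points with a smaller objective value, and
it can happen that all $m$ of them need a weight bounded away from zero (Remark~\ref{rmrk:Unperturbed}). We know of no
earlier general bound for nonconvex problems that is sublinear in $m$.

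The aim of this paper is to show that such problems are exceptional, and that \textit{nonconvexity costs exactly one
logarithm}. We add a random linear term to the objective function, in the spirit of generic optimality conditions
\cite{SpingarnRockafellar} and smoothed analysis \cite{SpielmanTeng}, and leave the constraints unchanged. We prove that
$c \max_i \varphi^i$ can then be replaced by $\langle \tau, \varphi \rangle$ with expected total weight at most
$\kappa c (1 + \ln m)$, where $\kappa$ does not depend on $m$. There are analogous results for semidefinite and pointwise
constraints, and a Helly-type theorem saying that $O(\ln m)$ constraints determine the optimal value. Apart from
boundedness assumptions, we require only that the Lagrangian becomes convex after the addition of a quadratic form of
finite rank $k$. No second order conditions and no assumptions on the active set are used. The constant $\kappa$ is
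exponential in $k$, and we show that neither this dependence nor the logarithm can be avoided.

The proof draws on several known ideas: Toland duality \cite{Toland}, subdivision of the nonconvex directions
\cite{Vavasis}, the observation that second order bounds keep the number of boxes in branch-and-bound methods under
control \cite{DuKearfott}, and the maximal inequalities of Doob \cite{Doob} and Cuculescu \cite{Cuculescu}. The new step
is to average the multipliers of the convex subproblems over dyadic boxes and to take the supremum of these averages
over the branch-and-bound tree. This supremum is an exact penalty parameter, and its distribution is dominated by that
of a martingale maximal function, however deep the tree is.

Section~\ref{sect:Setting} describes the class of problems. The upper bounds are proved in
Section~\ref{sect:Comparison}, and the matching lower bounds in Section~\ref{sect:Sharpness}. In
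Section~\ref{sect:Adaptive} we show that parameters of polylogarithmic size are found by adaptive penalty updates.

\section{Penalty Functions for Linearly Perturbed Problems}
\label{sect:Setting}

Let $Q$ be a nonempty convex subset of a real vector space $X$, and let $K$ be a closed convex pointed cone in a real
normed space $Y$. We write $K^*$ for the dual cone and $K^*_+$ for the set of functionals that are positive on
$K \setminus \{ 0 \}$, which is assumed to be nonempty. The notation $\tau \succeq \mu$ means that
$\tau - \mu \in K^*$, and $|\cdot|$ is the Euclidean norm. Given $f \colon Q \to \R$, $G \colon Q \to Y$, a linear map
$A \colon X \to \R^k$, and $p \in \R^k$, consider the problem
\[
  \text{minimize} \enspace f(x) - \langle p, A x \rangle \quad \text{subject to} \quad G(x) \in -K, \quad x \in Q,
  \eqno{(\mathcal{P}_p)}
\]
and denote its optimal value by $f_*(p)$. The violation of the constraint is measured by a map
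$\varphi \colon Q \to K$ such that
\[
  \varphi(x) - G(x) \in K, \qquad \| \varphi(x) \| = \dist(G(x), -K) \qquad \forall x \in Q.
\]
In all our examples $\varphi$ is the positive part of $G$. Fix $c > 0$, put
$\Lambda = \{ \mu \in K^* \mid \| \mu \| \le c \}$, and introduce the penalty function with vectorial parameter, the norm
penalty function, and the Lagrangian:
\[
  \Phi_{\tau} = f + \langle \tau, \varphi \rangle, \qquad \Psi = f + c \| \varphi \|, \qquad
  L(\cdot, \mu) = f + \langle \mu, G \rangle.
\]
The dual formula for the distance to a cone and the inclusion $\varphi(x) - G(x) \in K$ give
\begin{equation} \label{eq:Basic}
  \Psi(x) = \max_{\mu \in \Lambda} L(x, \mu), \qquad
  \Phi_{\tau}(x) \ge L(x, \mu) \quad \text{if } \tau \succeq \mu \succeq 0.
\end{equation}
The following assumption is in force throughout the paper.

\begin{assumption} \label{assumpt:Main}
The function $\Psi$ is bounded below on $Q$, the set $A(Q)$ lies in a cube with side $D$ and edges parallel to the axes,
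and there is $\rho > 0$ such that the function $x \mapsto L(x, \mu) + \frac{\rho}{2} |A x|^2$ is convex on $Q$ for every
$\mu \in \Lambda$.
\end{assumption}

Let us check this assumption for the three types of constraints considered in \cite{Dolgopolik}.

\begin{example} \label{ex:NLP}
For inequality constraints $g_i(x) \le 0$, $1 \le i \le m$, let $Y = \R^m$ with the maximum norm, $K = \R^m_+$, and
$\varphi^i = \max\{ 0, g_i \}$. Then $\Psi$ is the $\ell_{\infty}$ penalty function,
$\Phi_{\tau} = f + \sum_i \tau^i \varphi^i$, and $\| \tau \| = \sum_i \tau^i$ is the total weight. An equality is treated
as two inequalities. Suppose that $Q \subset \R^d$ is compact and $f$, $g_i$ are continuous and $\rho_0$-weakly convex,
i.e. they become convex after the addition of $\frac{\rho_0}{2} |x|^2$. This includes all functions with
$\rho_0$-Lipschitz gradient. Then Assumption~\ref{assumpt:Main} holds with $A x = x$ and $\rho = (1 + c) \rho_0$.
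\end{example}

\begin{example} \label{ex:SDP}
For a matrix inequality $G(x) \preceq 0$, let $Y$ be the space of symmetric matrices of order $\ell$ with the spectral
norm, $K$ the positive semidefinite cone, and $\varphi = [G]_+$. Then $\Phi_{\tau} = f + \trace(\tau [G]_+)$ and
$\| \tau \| = \trace \tau$. If $Q \subset \R^d$ is compact and the derivatives of $f$ and $G$ are $\rho_0$-Lipschitz, one
can again take $A x = x$ and $\rho = (1 + c) \rho_0$.
\end{example}

\begin{example} \label{ex:Control}
For a pointwise constraint $G(x)(t) \le 0$, $t \in T$, let $K$ be the cone of nonnegative functions in $Y = C(T)$ or
$Y = L^q(T)$, and let $\varphi = \max\{ 0, G \}$. The parameter $\tau$ is then a finite measure or a function from
$L^{q'}(T)$, where $1/q + 1/q' = 1$. In particular, consider the optimal control problem
\begin{gather*}
  \text{minimize} \enspace \int_0^1 \Big( \theta(\zeta(t), t) + \frac{1}{2} |u(t)|^2 \Big) dt \quad
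  \text{subject to} \quad \dot{\zeta} = a(\zeta) + B(\zeta) u, \\
  \zeta(0) = \zeta_0, \quad u(t) \in U, \quad g(\zeta(t), t) \le 0, \quad t \in [0, 1].
\end{gather*}
Let $U$ be convex and compact, the data be twice continuously differentiable, and the trajectories generated by controls
with values in $U$ be uniformly bounded. Take for $Q$ the set of these controls in $X = L^2$.

Let $\zeta'$ and $\zeta''$ be the first two derivatives of the trajectory along a segment in $Q$ with direction $e$.
Each coordinate of $\zeta'(t)$ is the inner product of $e$ with a row of
$s \mapsto 1_{[0, t]}(s) W(t, s) B(\zeta(s))$, where $W$ is the transition matrix of the linearised system. These rows
are uniformly bounded and have uniformly bounded variation, so they form a relatively compact subset of $L^2$. Hence, if
$A e$ consists of the first $k$ coefficients of $e$ in an orthonormal basis, then
$\| \zeta' \|_{\infty} \le C (\eta_k \| e \| + |A e|)$ with $\eta_k \to 0$. By Gronwall's inequality
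$\| \zeta'' \|_{\infty} + \| \zeta' \|_{\infty}^2 \le C \| \zeta' \|_{\infty} \| e \|$. Thus the second derivative of
$L(\cdot, \mu)$ along the segment is at least $\| e \|^2 - C_1 (\eta_k \| e \| + |A e|) \| e \|$, where $C_1$ depends
neither on $k$ nor on $\mu \in \Lambda$. As soon as $C_1 \eta_k \le 1/2$, this is at least $- C_1^2 |A e|^2 / 2$, and
Assumption~\ref{assumpt:Main} holds. The order of the state constraint and the structure of the contact set play no
role.
\end{example}

\begin{remark} \label{rmrk:NoComparison}
The comparison principle of \cite{Dolgopolik} requires a functional $\tau$ with $\langle \tau, y \rangle \ge a \| y \|$
on $K$ for some $a > 0$. Such functionals exist for the $L^1$ norm, but not in $C[0, 1]$ or in $L^q[0, 1]$, $q > 1$.
Indeed, a sum of $j$ nonnegative functions of unit norm with disjoint supports has norm $1$ or $j^{1/q}$, while the value
of $\tau$ on this sum would be at least $a j$.
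\end{remark}

We compare $\Phi_{\tau}$ and $\Psi$ by means of their optimal values. Put
\[
  v(p) = \inf_{x \in Q} \big( \Psi(x) - \langle p, A x \rangle \big).
\]
This function is finite and Lipschitz continuous, and $v(p) \le f_*(p)$. We say that $\Psi$ is \textit{exact at} $p$, if
the problem $(\mathcal{P}_p)$ has a solution and $v(p) = f_*(p)$.

\begin{definition}
Let $\varepsilon \ge 0$. A parameter $\tau \in K^*$ is called \textit{$\varepsilon$-sufficient at} $p$, if
\[
  \Phi_{\tau}(x) - \langle p, A x \rangle \ge v(p) - \varepsilon \quad \forall x \in Q.
\]
The infimum of the norms of such parameters is denoted by $N_{\varepsilon}(p) \in [0, + \infty]$.
\end{definition}

As in \cite{Dolgopolik}, $\tau_* \in K^*_+$ is called a \textit{global exact penalty parameter} for $(\mathcal{P}_p)$, if
for all $\tau \succeq \tau_*$ the global minimizers of $\Phi_{\tau} - \langle p, A \cdot \rangle$ on $Q$ are precisely the
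globally optimal solutions of $(\mathcal{P}_p)$.

\begin{lemma} \label{lemma:Elementary}
The infimum defining $N_{\varepsilon}(p)$ is attained if it is finite, $N_{\varepsilon}$ is lower semicontinuous, and
$N_{\varepsilon}(p)$ increases to $N_0(p)$ as $\varepsilon \downarrow 0$. If $\Psi$ is exact at $p$ and $\tau$ is
$0$-sufficient at $p$, then every element of $\tau + K^*_+$ is a global exact penalty parameter. Moreover, if $\Psi$ is
exact at $p$, then $N_0(p)$ is the infimum of the norms of all global exact penalty parameters.
\end{lemma}

\begin{proof}
The set of triples $(p, \varepsilon, \tau)$ such that $\tau$ is $\varepsilon$-sufficient at $p$ is closed when $Y^*$
carries the weak${}^*$ topology. Since closed balls in $Y^*$ are weak${}^*$ compact, the infimum is attained and is lower
semicontinuous in $(p, \varepsilon)$. It is also nonincreasing in $\varepsilon$, which gives the convergence.

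Let $\Psi$ be exact at $p$. If an element of $K^*_+$ is added to a $0$-sufficient parameter, the penalized objective
becomes greater than $f_*(p)$ at all infeasible points and does not change at feasible ones. So the sum is a global
exact penalty parameter (cf.~\cite{Dolgopolik}). The added element can be arbitrarily small, and every global exact
penalty parameter is $0$-sufficient.
\end{proof}

\section{A Comparison Principle in the Mean}
\label{sect:Comparison}

From now on $p$ is uniformly distributed in $P = [-\sigma, \sigma]^k$, where $\sigma > 0$ is arbitrary, and
\[
  \kappa = 17^k \Big( 1 + \frac{\rho D}{\sigma} \Big)^k, \qquad \varepsilon_0 = \frac{2 k (\sigma + \rho D)^2}{\rho}.
\]
We begin with a family of auxiliary convex problems, which does not depend on $p$. For $y \in \R^k$ and
$\mu \in \Lambda$ define
\begin{align*}
  H(y) &= \sup_{x \in Q} \big( \langle y, A x \rangle - \Psi(x) - \rho |A x|^2 \big), \\
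  H_{\mu}(y) &= \sup_{x \in Q} \big( \langle y, A x \rangle - L(x, \mu) - \rho |A x|^2 \big).
\end{align*}
The function $H$ is finite and convex, $H_{\mu} \ge H$, and $H_{\mu}(y)$ is convex in $\mu$. We call $\mu \in \Lambda$ a
\textit{multiplier at} $y$, if $H_{\mu}(y) = H(y)$.

\begin{lemma} \label{lemma:Multipliers}
The function $H$ is differentiable, and the map $R(y) = y - 2 \rho \nabla H(y)$ is nonexpansive. At every $y \in \R^k$
there exists a multiplier, and every multiplier $\mu$ at $y$ satisfies
\begin{equation} \label{eq:Transport}
  H_{\mu}(y') \le H(y') + \frac{|y' - y|^2}{2 \rho} \quad \forall y' \in \R^k.
\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts. The first is the minimax theorem \cite{Fan}: if a real function is convex in $x$ on a convex
set, and concave and upper semicontinuous in $\mu$ on a compact convex set, then $\inf_x \max_{\mu} = \max_{\mu} \inf_x$.
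Applied to $L(x, \mu) + \rho |A x|^2 - \langle y, A x \rangle$ on $Q \times \Lambda$, it gives the existence of a
multiplier.

The second is that the conjugate $F$ of a proper $\rho$-strongly convex function on $\R^k$ is differentiable and satisfies
\begin{equation} \label{eq:Cocoercive}
  \langle \nabla F(y) - \nabla F(y'), y - y' \rangle \ge \rho |\nabla F(y) - \nabla F(y')|^2,
\end{equation}
so that $\nabla F$ is $1/\rho$-Lipschitz \cite[Prp.~12.60]{RockafellarWets}. By Assumption~\ref{assumpt:Main} and
\eqref{eq:Basic} the function $w \mapsto \inf\{ \Psi(x) + \rho |w|^2 \mid x \in Q, \: A x = w \}$ is proper and
$\rho$-strongly convex, and its conjugate is $H$. Expanding $|R(y) - R(y')|^2$ and using \eqref{eq:Cocoercive}, we see
that $R$ is nonexpansive.

If $\mu$ is a multiplier at $y$, then $H_{\mu}(y)$ is finite, and the same argument applies to $H_{\mu}$. The
nonnegative function $H_{\mu} - H$ vanishes at $y$, so $\nabla H_{\mu}(y) = \nabla H(y)$. Therefore
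\[
  H_{\mu}(y') \le H(y) + \langle \nabla H(y), y' - y \rangle + \frac{|y' - y|^2}{2 \rho},
\]
and \eqref{eq:Transport} follows from the convexity of $H$.
\end{proof}

The nonconvex problem is recovered from $H$ through the Toland dual function
\begin{equation} \label{eq:Toland}
\begin{split}
  \Theta_p(y) &= \frac{|y - p|^2}{4 \rho} - H(y) \\
  &= \inf_{x \in Q} \Big( \Psi(x) - \langle p, A x \rangle + \frac{|y - p - 2 \rho A x|^2}{4 \rho} \Big),
\end{split}
\end{equation}
whose infimum over $\R^k$ equals $v(p)$.

Let $I_0$ be a closed cube with side $2 (\sigma + \rho D)$ that contains $P + 2 \rho A(Q)$, and let $\pi$ be the Lebesgue
measure normalised by $\pi(I_0) = 1$. Fix an integer $r \ge 0$. By \textit{cubes} we now mean the closed dyadic subcubes
of $I_0$ of generations $0, \ldots, r$. Those of generation $r$ are called \textit{leaves} and are denoted by $J$. We
write $\delta_I$ for the diameter of a cube $I$ and $\widehat{I}$ for its parent. For a leaf,
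$\delta_J^2 / (2 \rho) = 4^{-r} \varepsilon_0 =: \varepsilon_r$.

For every leaf $J$ choose a multiplier $\mu_J$ at its centre, and for every cube $I$ let
\[
  \mu_I = \frac{1}{\pi(I)} \sum_{J \subseteq I} \pi(J) \mu_J \in \Lambda.
\]
Call a cube $I$ \textit{critical} for $p$, if
\[
  \min_{y \in I} \Theta_p(y) < v(p) + \frac{\delta_I^2}{2 \rho}.
\]
This is an open condition on $p$. Let $\Tree(p)$ consist of $I_0$ and all cubes whose parent is critical. The parent of
a critical cube is critical, so $\Tree(p)$ contains all ancestors of each of its elements.

\begin{lemma} \label{lemma:Tree}
The following statements hold.
\begin{enumerate}
\item Let $p \in P$, and for each $I \in \Tree(p)$ let $\lambda_I$ be any convex combination of the multipliers $\mu_J$,
$J \subseteq I$. Then
\[
  \max_{I \in \Tree(p)} L(x, \lambda_I) - \langle p, A x \rangle \ge v(p) - \varepsilon_r \quad \forall x \in Q.
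\]

\item For every cube $I$ one has $\Prob\{ I \in \Tree(p) \} \le \kappa \, \pi(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x \in Q$ and put $y = p + 2 \rho A x \in I_0$. Choose a nested chain of cubes containing $y$, one from each
generation. Let $I$ be the largest cube of the chain that is not critical, or the leaf if all of them are critical. Then
$I \in \Tree(p)$. By \eqref{eq:Transport} and the convexity of $H_{\mu}(y)$ in $\mu$ we have
$H_{\lambda_I}(y) \le H(y) + \delta_I^2 / (2 \rho)$. Hence
\[
  L(x, \lambda_I) - \langle p, A x \rangle \ge \rho |A x|^2 - H_{\lambda_I}(y)
  \ge \Theta_p(y) - \frac{\delta_I^2}{2 \rho}.
\]
The right-hand side is at least $v(p)$ if $I$ is not critical, and at least $v(p) - \varepsilon_r$ if $I$ is a leaf. This
proves the first statement.

Next, $\nabla \Theta_p(y) = (R(y) - p) / (2 \rho)$, and the convexity of $H$ gives
\[
  \Theta_p(y + e) \le \Theta_p(y) + \langle \nabla \Theta_p(y), e \rangle + \frac{|e|^2}{4 \rho}.
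\]
Taking $e = p - R(y)$ we get
\[
  |p - R(y)|^2 \le 4 \rho \big( \Theta_p(y) - v(p) \big) \quad \forall y \in \R^k.
\]
So a critical cube $I$ contains a point $y$ with $|p - R(y)| < \sqrt{2} \delta_I$. Since $R$ is nonexpansive, $p$ lies
within distance $(\sqrt{2} + 1/2) \delta_I < 2 \delta_I$ of the image under $R$ of the centre of $I$.

Now let $I \ne I_0$ have side $b$. If $I \in \Tree(p)$, then $\widehat{I}$ is critical, and $p$ belongs to a ball of
radius $4 b \sqrt{k}$ whose centre depends only on $I$. A ball of radius $\sqrt{k}$ in $\R^k$ has volume at most
$4.2^k$ (by the bound $\Gamma(k/2 + 1) \ge (k / 2 e)^{k/2}$). Thus the probability in question does not exceed
$(17 b / 2 \sigma)^k = \kappa \, \pi(I)$. For $I = I_0$ the estimate is trivial.
\end{proof}

We are ready to prove the main result.

\begin{theorem}[Comparison Principle in the Mean] \label{thrm:Main}
Under Assumption~\ref{assumpt:Main} the following estimates hold.
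\begin{enumerate}
\item For arbitrary $Y$ and $K$ and all $0 < \varepsilon \le \varepsilon_0$,
\[
  \E N_{\varepsilon}(p) \le \kappa c \Big( 2 + \log_4 \frac{\varepsilon_0}{\varepsilon} \Big).
\]

\item For $m$ inequality constraints ($Y$ and $K$ as in Example~\ref{ex:NLP}),
\[
  \E N_0(p) \le \kappa c (1 + \ln m).
\]

\item For pointwise constraints with $Y = L^q(T)$, $1 < q < \infty$,
\[
  \E N_0(p)^{q'} \le \kappa (q c)^{q'}.
\]

\item For a matrix inequality of order $\ell$ ($Y$ and $K$ as in Example~\ref{ex:SDP}),
\[
  \E N_0(p) \le 2 \kappa c (2 + \log_2 \ell)^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Basic} and Lemma~\ref{lemma:Tree}, a parameter $\tau(p)$ is $\varepsilon_r$-sufficient at $p$ whenever
\begin{equation} \label{eq:Domination}
  \tau(p) \succeq \mu_I \quad \forall I \in \Tree(p).
\end{equation}
In each case we construct such a parameter. It depends on $p$ only through the finite set $\Tree(p)$ and is therefore
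measurable. In Parts 2--4 the estimates do not depend on $r$, so they pass from $N_{\varepsilon_r}$ to $N_0$ by
Lemma~\ref{lemma:Elementary} and monotone convergence.

\textbf{Part 1.} Put $\tau(p) = \sum_{I \in \Tree(p)} \mu_I$. By Lemma~\ref{lemma:Tree} each generation contributes on
average at most $\kappa$ cubes to $\Tree(p)$. So $\E \| \tau(p) \| \le \kappa c (r + 1)$, and it remains to take
$r = \lceil \log_4 (\varepsilon_0 / \varepsilon) \rceil$.

\textbf{Part 2.} Let $a_J \ge 0$ be any numbers attached to the leaves, $a_I$ their averages over cubes, and
$a^*(y) = \max\{ a_I \mid y \in I \}$ the dyadic maximal function. Fix $t > 0$. The maximal cubes with $a_I > t$ have
disjoint interiors, and their union is the set $\{ a^* > t \}$. If $\Tree(p)$ contains a cube with $a_I > t$, then it
contains a maximal one, because it is closed under taking ancestors. By Lemma~\ref{lemma:Tree},
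\begin{equation} \label{eq:Distribution}
  \Prob\Big\{ \max_{I \in \Tree(p)} a_I > t \Big\} \le \kappa \, \pi\{ a^* > t \}
  \le \kappa \min\Big\{ 1, \frac{a_{I_0}}{t} \Big\},
\end{equation}
where the last inequality is obtained by summing $t \pi(I) \le a_I \pi(I)$ over the maximal cubes.

Put $\tau^i(p) = \max_{I \in \Tree(p)} \mu_I^i$. Then \eqref{eq:Domination} holds and $\tau^i(p) \le c$. Integrating
\eqref{eq:Distribution} over $(0, c/m)$ and $(c/m, c)$ gives
\[
  \E \tau^i(p) \le \kappa \Big( \frac{c}{m} + \mu_{I_0}^i \ln m \Big).
\]
Summing over $i$ and using $\sum_i \mu_{I_0}^i \le c$ we obtain the claim.

\textbf{Part 3.} Fix nonnegative representatives of the finitely many functions $\mu_J$, and let $\tau(p)$ be the
pointwise maximum of $\mu_I$ over $I \in \Tree(p)$. Doob's inequality \cite{Doob} states that
$\int (a^*)^{q'} d \pi \le q^{q'} \sum_J \pi(J) a_J^{q'}$. Combining it with the first inequality in
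\eqref{eq:Distribution} for $a_J = \mu_J(\omega)$, we get
\[
  \E \big( \tau(p)(\omega) \big)^{q'} \le \kappa q^{q'} \sum_J \pi(J) \mu_J(\omega)^{q'} \quad \forall \omega \in T.
\]
Integration over $T$ gives $\E \| \tau(p) \|^{q'} \le \kappa (q c)^{q'}$.

\textbf{Part 4.} Matrices have no pointwise maximum, and we use Cuculescu's construction \cite{Cuculescu} instead. Fix
$t > 0$ and define subspaces $E_I = E_{\widehat{I}} \oplus F_I$ of $\R^{\ell}$ recursively, with
$E_{\widehat{I}} = \{ 0 \}$ for $I = I_0$. Here $F_I$ is spanned by the eigenvectors with eigenvalues greater than $t$ of
the compression of $\mu_I$ to $E_{\widehat{I}}^{\perp}$. Then
\begin{equation} \label{eq:Compression}
  \langle \mu_I u, u \rangle \le t |u|^2 \quad \forall u \in E_I^{\perp}.
\end{equation}
Let $\Pi_F$ denote the orthogonal projection onto $F$. The spaces $F_I$ along a chain of nested cubes are mutually
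orthogonal, so
\[
  t \sum_I \pi(I) \dim F_I \le \sum_I \pi(I) \trace(\mu_I \Pi_{F_I})
  = \sum_J \pi(J) \sum_{I \supseteq J} \trace(\mu_J \Pi_{F_I}) \le c.
\]
The subspace $E(p, t) = \sum_{I \in \Tree(p)} F_I$ contains $E_I$ for all $I \in \Tree(p)$, and by
Lemma~\ref{lemma:Tree} its expected dimension is at most $\kappa c / t$.

Let $b = \lceil \log_2 \ell \rceil$ and $t_j = 2^j c / \ell$ for $0 \le j \le b$. Put $W_{-1} = \R^{\ell}$ and
$W_j = E(p, t_j) + \ldots + E(p, t_b)$. Since $t_b \ge c$, we have $W_b = \{ 0 \}$. Hence the orthogonal projections
$\Pi_j$ onto $W_{j - 1} \cap W_j^{\perp}$, $0 \le j \le b$, add up to the identity. By the Cauchy--Schwarz inequality and
\eqref{eq:Compression}, for all $I \in \Tree(p)$,
\[
  \mu_I \preceq (b + 1) \sum_{j = 0}^b \Pi_j \mu_I \Pi_j \preceq (b + 1) \sum_{j = 0}^b t_j \Pi_j =: \tau(p).
\]
The rank of $\Pi_0$ is at most $\ell$, and for $j \ge 1$ the rank of $\Pi_j$ is at most $\dim E(p, t_{j - 1})$.
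Consequently, $\E \trace \tau(p) \le (b + 1)(c + 2 \kappa c b) \le 2 \kappa c (b + 1)^2$.
\end{proof}

\begin{remark}
Part 3 and Lemma~\ref{lemma:Elementary} restore the comparison principle in $L^q$: for almost every $p$ at which the
$L^q$ norm penalty is exact, there is a positive function $\tau \in L^{q'}$ such that the integral penalty
$\int \tau(t) \max\{ 0, G(x)(t) \} dt$ is globally exact.

For $Y = C[0, 1]$, Part 1 produces a measure. If $G(Q)$ is equicontinuous, as for the control problem in
Example~\ref{ex:Control}, one can spread this measure uniformly within the cells of a fine partition. This preserves its
mass and changes $\Phi_{\tau}$ uniformly by an arbitrarily small amount. Thus, if the uniform norm penalty is exact, a
weight function with expected integral $O(\ln(1/\varepsilon))$ recovers the optimal value to within $\varepsilon$,
however singular the multiplier of the state constraint is.
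\end{remark}

\begin{remark}
In Part 1 the randomisation can be replaced by a growth condition. Suppose that
$\Psi(x) \ge v(0) + \frac{\alpha}{2} |A x - w_*|^2$ on $Q$ for some $\alpha > 0$ and $w_* \in \R^k$. By
\eqref{eq:Toland},
\[
  \Theta_0(y) - v(0) \ge \frac{\alpha \, |y - 2 \rho w_*|^2}{4 \rho (\alpha + 2 \rho)}.
\]
So every cube that is critical for $p = 0$ is at distance at most $\delta_I \sqrt{2 + 4 \rho / \alpha}$ from
$2 \rho w_*$. The number of such cubes in each generation is bounded, and $N_{\varepsilon}(0) = O(\ln(1/\varepsilon))$.
\end{remark}

In finite dimensions the weight can be concentrated on a few constraints. For a problem with $m$ inequality
constraints, let $Z(p)$ be the least cardinality of a set $S \subseteq \{ 1, \ldots, m \}$ such that
\begin{equation} \label{eq:Sparse}
  f(x) - \langle p, A x \rangle + c \max_{i \in S} \varphi^i(x) \ge v(p) \quad \forall x \in Q,
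\end{equation}
the maximum over the empty set being zero. If $\Psi$ is exact at $p$, then the constraints outside $S$ can be deleted
without changing the optimal value. Moreover, by Lemma~\ref{lemma:Elementary} every positive vector $\tau$ with
$\tau^i > c$ for $i \in S$ is a global exact penalty parameter, no matter how small its other coordinates are.

\begin{theorem} \label{thrm:Sparse}
For a problem with $m$ inequality constraints in $X = \R^d$ one has
\[
  \E Z(p) \le 2 \kappa (d + 1)^2 \ln(m + 1).
\]
\end{theorem}

\begin{proof}
Fix $y \in \R^k$ and consider the convex functions $F_0(x) = f(x) + \rho |A x|^2 - \langle y, A x \rangle$ and
$F_i = F_0 + c g_i$. The convex sets $\{ x \in Q \mid F_i(x) < - H(y) \}$, $0 \le i \le m$, have no common point. By
Helly's theorem the same is true for some subfamily of at most $d + 1$ of them. Let $B$ be the set of nonzero indices of
this subfamily. The minimax theorem, applied to those $\mu \in \Lambda$ that vanish outside $B$, gives a multiplier at
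$y$ supported on $B$. Thus we may suppose that the support of each $\mu_J$ has at most $d + 1$ elements.

Let $n_I$ be the number of different supports of the multipliers $\mu_J$, $J \subseteq I$. Then
$n_{I_0} \le (m + 1)^{d + 1}$ and $n_J = 1$. Order all supports uniformly at random, independently of $p$. Let $B_I$ be
the first support that occurs in $I$, and let $\lambda_I$ be one of the multipliers $\mu_J$, $J \subseteq I$, with this
support. Since $L(x, \lambda_I) \le f(x) + c \max_{i \in B_I} \varphi^i(x)$, Lemma~\ref{lemma:Tree} shows that the set
$S = \bigcup_{I \in \Tree(p)} B_I$ satisfies \eqref{eq:Sparse} with $v(p) - \varepsilon_r$ in place of $v(p)$.

We estimate its size by the usual counting of records in a random order. For $I \ne I_0$,
\[
  \Prob\{ B_I \ne B_{\widehat{I}} \} = 1 - \frac{n_I}{n_{\widehat{I}}} \le \ln \frac{n_{\widehat{I}}}{n_I}.
\]
Therefore the expected number of different sets $B_I$, $I \in \Tree(p)$, is at most
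\[
  1 + \kappa \sum_{I \ne I_0} \pi(I) \ln \frac{n_{\widehat{I}}}{n_I}
  = 1 + \kappa \sum_J \pi(J) \sum_{I \supseteq J, \, I \ne I_0} \ln \frac{n_{\widehat{I}}}{n_I}
  = 1 + \kappa \ln n_{I_0}.
\]
Hence the expected cardinality of $S$ does not exceed $2 \kappa (d + 1)^2 \ln(m + 1)$ for every $r$. There are finitely
many index sets, so the least cardinality of a set satisfying \eqref{eq:Sparse} up to $\varepsilon_r$ is a lower
semicontinuous function of $p$ that increases to $Z(p)$ as $r \to \infty$. Monotone convergence completes the proof.
\end{proof}

The exactness of $\Psi$ usually comes from a constraint qualification. One more scalar perturbation makes this
unnecessary, by a quantitative form of Clarke's observation that almost all inequality constrained problems are calm
\cite{Clarke}.

\begin{corollary}
Let $Q \subset \R^d$ be convex and compact, let $f, g_1, \ldots, g_m$ be continuous and $\rho_0$-weakly convex on $Q$,
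and let the inequalities $g_i \le 0$ have a common solution in $Q$. Let $(p, \xi)$ be uniformly distributed in
$[-\sigma, \sigma]^d \times [0, \sigma]$, and let $0 < \beta < 1$. There is a constant $C$, depending only on $d$,
$\rho_0$, $\sigma$, $\beta$, the diameter of $Q$, and the oscillation of $f$, such that with probability at least
$1 - \beta$ the problem
\[
  \text{minimize} \enspace f(x) - \langle p, x \rangle \quad \text{subject to} \quad
  g_i(x) \le \xi, \enspace 1 \le i \le m, \quad x \in Q,
\]
has the following property. For some set $S$ of at most $C \ln(m + 1)$ indices, every positive vector $\tau$ with
$\tau^i \ge C$ for $i \in S$ is a global exact penalty parameter.
\end{corollary}

\begin{proof}
Let $W > 0$ bound the oscillation of $f - \langle p, \cdot \rangle$ on $Q$ for all $p \in [-\sigma, \sigma]^d$, and put
$c = 10 W / (\beta \sigma)$. For fixed $p$ the optimal value $w(\xi)$ is nonincreasing on $[0, + \infty)$, and its total
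decrease is at most $W$. If the $\ell_{\infty}$ penalty function with parameter $c$ is not exact for some $\xi$, there is
$\xi' > \xi$ with $w(\xi) - w(\xi') > c (\xi' - \xi)$. Any disjoint family of such intervals $[\xi, \xi']$ has total
length at most $W / c$. By the Vitali covering lemma the set of these $\xi$ has measure at most
$5 W / c = \beta \sigma / 2$.

Now apply Theorem~\ref{thrm:Sparse} for each $\xi$, with $A x = x$ and $\rho = (1 + c) \rho_0$. By Markov's inequality
$Z \le 4 \beta^{-1} \kappa (d + 1)^2 \ln(m + 1)$ with probability at least $1 - \beta / 2$. If in addition the
$\ell_{\infty}$ penalty function is exact, the claim follows from Lemma~\ref{lemma:Elementary}.
\end{proof}

\begin{remark}
Theorem~\ref{thrm:Sparse} has a consequence for sampled constraints. In the setting of Example~\ref{ex:NLP}, let
$g_1, \ldots, g_m$ be independent identically distributed random functions, independent of $p$, and let $\Psi$ be exact
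almost surely. The optimal value is concave in $p$, and at its points of differentiability the solution is unique. So
almost surely the problem, and each problem obtained by deleting one constraint, has a unique solution. Deleting a
constraint outside $S$ does not change this solution. By symmetry, the solution computed from the first $m - 1$
constraints violates the last one with probability at most $\E Z / m = O(\ln m / m)$. For convex problems the
corresponding bound $d / m$ is due to Calafiore and Campi \cite{CalafioreCampi}. The general nonconvex theory
\cite{CampiGarattiRamponi} gives bounds in terms of the number of relevant constraints observed after solving the
problem.
\end{remark}

\section{Sharpness of the Estimates}
\label{sect:Sharpness}

The logarithm is needed already for a quadratic objective function and linear constraints. Let
$0 < \alpha \le 1/100$, let $T \subseteq [-1, 1]^k$ be nonempty and compact, and put
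$h = \max\{ \dist(w, T) \mid w \in [-1, 1]^k \}$. For $x = (w, z) \in Q = [-1, 1]^k \times \R$ consider the problem
\begin{equation} \label{eq:Example}
\begin{split}
  &\text{minimize} \enspace z - \frac{1 - \alpha}{2} |w|^2 - \langle p, w \rangle \\
  &\text{subject to} \enspace \langle t, w \rangle - \frac{|t|^2}{2} - z \le 0 \quad \forall t \in T,
\end{split}
\end{equation}
with $Y = C(T)$, $A x = w$, $c = 1$, and $\sigma = \alpha / 2$. The constraint says that
$z \ge z(w) := (|w|^2 - \dist(w, T)^2) / 2$, and $\Psi(x) = \max\{ z, z(w) \} - (1 - \alpha) |w|^2 / 2$. So
Assumption~\ref{assumpt:Main} holds with $\rho = 1$ and $D = 2$, and $\Psi$ is exact at every $p$.

\begin{theorem} \label{thrm:Lower}
Let $\varepsilon \ge 0$ and $\eta = \sqrt{h^2 + 2 \varepsilon}$. For problem \eqref{eq:Example} and every $p \in P$,
\[
  N_{\varepsilon}(p) \ge \frac{1}{4} \Big( \frac{\rho D}{64 \sigma} \Big)^{k/2} \log_4 \frac{\sqrt{\alpha}}{2 \eta},
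\]
where the right-hand side is $+ \infty$ if $\eta = 0$.
\end{theorem}

\begin{proof}
Put $w_p = p / \alpha \in [-1/2, 1/2]^k$. Then
\[
  2 v(p) = \min_{w \in [-1, 1]^k} \big( \alpha |w - w_p|^2 - \dist(w, T)^2 \big) - \alpha |w_p|^2
  \ge - h^2 - \alpha |w_p|^2.
\]
Let a measure $\tau$ be $\varepsilon$-sufficient at $p$. Take $w \in [-1, 1]^k$, $s > 0$, and $z = (|w|^2 - s^2) / 2$. At
this point the constraint function equals $(s^2 - |t - w|^2) / 2$. It does not exceed $s^2 / 2$ and is positive only in
the open ball $B(w, s)$. The objective function equals $(\alpha |w - w_p|^2 - \alpha |w_p|^2 - s^2) / 2$. Hence
\begin{equation} \label{eq:BallMass}
  \tau(B(w, s)) \ge 1 - \frac{\alpha |w - w_p|^2 + \eta^2}{s^2}.
\end{equation}

For $j \ge 0$ let $R_j = 4^{-j} / 2$ and $s_j = 2 \sqrt{\alpha} R_j \le R_j / 5$. In the shell
$R_j / 2 \le |w - w_p| \le R_j$, which lies in $[-1, 1]^k$, choose a maximal set of points with mutual distances at least
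$2 s_j$. The balls of radius $2 s_j$ around them cover the shell, so their number is at least
\[
  (1 - 2^{-k}) \Big( \frac{R_j}{2 s_j} \Big)^k \ge \frac{1}{2} (16 \alpha)^{-k/2}
  = \frac{1}{2} \Big( \frac{\rho D}{64 \sigma} \Big)^{k/2}.
\]
The open balls of radius $s_j$ around these points are disjoint and lie in the set
$\{ 0.3 R_j < |w - w_p| < 1.2 R_j \}$. These sets are disjoint for different $j$. If $s_j \ge 2 \eta$, then each ball has
mass at least $1/2$ by \eqref{eq:BallMass}. The number of $j \ge 0$ with $s_j \ge 2 \eta$ is at least
$\log_4 (\sqrt{\alpha} / 2 \eta)$, and the estimate follows.
\end{proof}

Let $T$ consist of the centres of $m$ congruent cubes that partition $[-1, 1]^k$. Then $h = \sqrt{k} \, m^{-1/k}$, and
$N_0(p)$ is of order at least $k^{-1} (\rho D / 64 \sigma)^{k/2} \ln m$ for large $m$. Since $N_0 \le c Z$, the order
$\ln m$ is optimal in both Theorem~\ref{thrm:Main} and Theorem~\ref{thrm:Sparse}, and the constant must be exponential
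in $k$.

Now let $T = [-1, 1]^k$. Then the order $\ln(1 / \varepsilon)$ in Theorem~\ref{thrm:Main} is optimal, and for no
$p \in P$ is any finite measure an exact penalty parameter. Thus Part 3 of Theorem~\ref{thrm:Main} fails for the uniform
norm. It is well known that integral penalties for semi-infinite problems may fail to be exact when the multiplier has
atoms (see \cite{ConnGould}), but here atoms in $\tau$ do not help. The reason is that the solution is a minimizer only
because of the envelope-like effect of Kawasaki \cite{Kawasaki}, and reproducing this effect takes a fixed amount of
weight at every scale.

\begin{remark}
The same problem shows that a vectorial parameter can be exponentially smaller than any common one. Let $k = 1$ and apply
\eqref{eq:BallMass} with $w = w_p$ and $s = 2 \eta$: an open interval of length $4 \eta$ must have mass at least $3/4$.
For the grid of $m$ points and $\varepsilon = 0$ this interval contains at most two points of $T$. So an exact parameter
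with equal coordinates has norm at least $3 m / 8$, against $O(\ln m)$ in Theorem~\ref{thrm:Main}. For $T = [-1, 1]$ an
$\varepsilon$-sufficient constant weight function has integral at least $3 / (8 \sqrt{2 \varepsilon})$, against
$O(\ln(1 / \varepsilon))$.
\end{remark}

\begin{remark} \label{rmrk:Unperturbed}
Some perturbation is necessary. Take $k = 1$, the grid of $m$ points, $\alpha = 0$, and $p = 0$. Then
$v(0) = - h^2 / 2$, and the proof of \eqref{eq:BallMass} gives $\tau(B(w, s)) \ge 1 - h^2 / s^2$. With $w \in T$ and
$s = 2 h$ we see that every constraint needs weight at least $3/4$.

Two finer questions remain open. We do not know whether the exponent $k$ in $\kappa$ can be lowered to $k / 2$. For matrix
inequalities, diagonal matrices give the lower bound $\ln \ell$, and we do not know whether the second logarithm in
Theorem~\ref{thrm:Main} is needed.
\end{remark}

\section{Adaptive Penalty Updates}
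\label{sect:Adaptive}

A small penalty parameter can be found without knowing $c$, $\rho$, or the relevant constraints. We consider $m$
inequality constraints and modify the adaptive method of \cite{BurachikKayaPrice,Dolgopolik} by making the increment of
each weight proportional to the weight itself (see Algorithmic Pattern~\ref{alg:Multiplicative}). As in
\cite{Dolgopolik}, we assume that the penalized problems have global minimizers and that these are available. The
analysis follows the reweighting arguments of Clarkson \cite{Clarkson} and of online covering \cite{Alon}.
Theorems~\ref{thrm:Main} and \ref{thrm:Sparse} provide the small comparison objects that these arguments need.

\begin{algorithm}[ht!]
\caption{Exact Penalty Method with Multiplicative Updates}
\label{alg:Multiplicative}

\noindent\textbf{Initial data.} {Choose $\gamma > 0$. Put $\tau_1 = (\gamma / m, \ldots, \gamma / m)$ and $n := 1$.}

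\noindent\textbf{Main Step.} {Find a global minimizer $x_n$ of $\Phi_{\tau_n}(x) - \langle p, A x \rangle$ on $Q$. If
$\varphi(x_n) = 0$, \textbf{Stop}. Otherwise, choose $s_n > 0$, put
\[
  \tau_{n + 1}^i = \tau_n^i \big( 1 + s_n \varphi^i(x_n) \big), \quad 1 \le i \le m,
\]
increase $n$ by one, and repeat the \textbf{Main Step}.
}
\end{algorithm}

\begin{theorem}
Let $\Psi$ be exact at $p$. For each of the two following choices of $s_n$, Algorithmic
Pattern~\ref{alg:Multiplicative} stops at a globally optimal solution of $(\mathcal{P}_p)$.
\begin{enumerate}
\item If $s_n = \gamma / \langle \tau_n, \varphi(x_n) \rangle$, then $\| \tau_n \| = n \gamma$, and the number of updates
is at most
\[
  Z(p) \Big( 1 + \frac{\ln \max\{ 1, c m / \gamma \}}{\ln(1 + \gamma / c)} \Big).
\]

\item If $s_n = 1 / \| \varphi(x_n) \|$, then $\| \tau_n \| \le \gamma + 2 N_0(p) \log_2(m + 2 c m^2 / \gamma)$ for all $n$.
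\end{enumerate}
In particular, let $\Psi$ be exact at almost every $p \in P$. Then the expected norm of the final parameter is
$O(\ln^2 m)$ for the second choice. If $X = \R^d$, then for the first choice both this expected norm and the expected
number of updates are $O(\ln^2 m)$.
\end{theorem}

\begin{proof}
A feasible global minimizer of the penalized problem solves $(\mathcal{P}_p)$. Comparing $x_n$ with a solution of
$(\mathcal{P}_p)$ we get
\begin{equation} \label{eq:Cut}
  \langle \tau_n, \varphi(x_n) \rangle \le v(p) - f(x_n) + \langle p, A x_n \rangle.
\end{equation}

\textbf{Case I.} Each update increases the norm by exactly $\gamma$. Let $S$ satisfy \eqref{eq:Sparse} and have $Z(p)$
elements. If $x_n$ is infeasible, then by \eqref{eq:Sparse} and \eqref{eq:Cut} we can select $i \in S$ with
$0 < \langle \tau_n, \varphi(x_n) \rangle \le c \varphi^i(x_n)$. For this index $\tau_n^i \le c$ and
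$\tau_{n + 1}^i \ge (1 + \gamma / c) \tau_n^i$. So if an index is selected $b \ge 1$ times, then
$(\gamma / m) (1 + \gamma / c)^{b - 1} \le c$. This gives the bound on the number of updates.

\textbf{Case II.} Let $u$ be $0$-sufficient with $\| u \| = N_0(p)$. By \eqref{eq:Cut} we have
$\langle \tau_n, \varphi(x_n) \rangle \le \langle u, \varphi(x_n) \rangle$. Since $t \le \log_2(1 + t)$ on $[0, 1]$,
\[
  \| \tau_{n + 1} \| - \| \tau_n \| = s_n \langle \tau_n, \varphi(x_n) \rangle
  \le \sum_{i = 1}^m u^i \log_2 \frac{\tau_{n + 1}^i}{\tau_n^i}.
\]
Put $a_n = m \| \tau_n \| / \gamma \ge 1$. Summation gives $\| \tau_n \| \le \gamma + N_0(p) \log_2 a_n$. The vector
$(c, \ldots, c)$ is $0$-sufficient, so $N_0(p) \le c m$. Together with $\log_2 a_n \le 2 \sqrt{a_n}$ this yields
$\sqrt{a_n} \le m + 2 c m^2 / \gamma$, and the stated bound follows. Every update doubles some coordinate, so the method
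stops.

The last assertions follow from Theorems~\ref{thrm:Main} and \ref{thrm:Sparse}.
\end{proof}

\end{document}
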